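# Which Update Policies Can Be Optimal Without Bernoulli Requests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server answers requests from a local copy of some data. It pays $p$ for each update and $f(\Delta)$ for each answer whose Age-of-Information (AoI) is $\Delta$. Liu, Li, Zheng, Hou, and Ji gave two guidelines that hold for every request process: update only at a request, and always update at a request with $f(\Delta)\ge p$. We ask whether this list is complete, for strictly increasing $f$ that reaches $p$ and has $f(2)\le p$.

If $f$ has log-concave increments, as linear and quadratic costs do, there is a third guideline: never update below an explicit floor age. Conversely, every deterministic policy that follows the three guidelines and does not update at a possible borderline age is optimal for some request process.

We also consider linear $f$ and requests whose conditional arrival probabilities lie in $[\lambda(1-\varepsilon),\lambda(1+\varepsilon)]$. For small $\varepsilon$ and $\lambda p\ge\varepsilon^{-3}$, the floor and the cap can both be placed within a factor $1\pm O(\sqrt\varepsilon)$ of the optimal Bernoulli threshold. The square root cannot be improved.

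## I. Introduction

Services that report prices or traffic conditions usually answer from stored data, because fetching new data costs money. They must decide when the stored data has become too old. The right decision depends on future requests, and a reliable model of those requests is rarely available.

Liu et al. [1] treat this problem at two levels. With no assumption on the requests, they show that it suffices to use *capped reactive* policies, which follow the two guidelines above. With Bernoulli requests, they identify an optimal threshold policy, and they observe that it also performs well on a real trace. The distance between these results is large. For linear staleness cost and $p=100$, the guidelines leave the decision open at every age from 1 to 99.

How much of this freedom is needed? A further guideline might remove part of it at no cost, and a little knowledge of the requests might remove most of it. Our contributions are as follows.

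*First*, for staleness costs with log-concave increments, we find a third guideline, a floor on the age at which the server updates (Theorem 1). For linear cost the floor is about $\sqrt p$. The proof needs a randomized modification of the policy, so deterministic sample-path comparisons cannot establish it.

*Second*, we show that the list is then complete, apart from at most one borderline age. A deterministic policy that follows the three guidelines and does not update at that age is dominated by no other policy (Theorem 2). It is also optimal for some request process (Theorem 3). When the borderline age exists, no rule based on age alone can settle it.

*Finally*, for linear cost, we determine the order of the gap between floor and cap when the requests are within a small relative distance $\varepsilon$ of Bernoulli($\lambda$) and $\lambda p\ge\varepsilon^{-3}$. The relative gap is $\Theta(\sqrt\varepsilon)$ (Theorems 4 and 5). The upper bound allows arbitrary dependence on the past.

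Section II reviews related work and Section III gives the model. Sections IV–VI present the three contributions, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

The AoI was introduced in [2]. Optimal update rules are known for several specified stochastic models [1], [3], [4], and freshness measured at query times is also studied in [5]. These works fix the process and find the policy. We ask which policies arise as the process varies. The closest results we know are Lemmas 1 and 2 of [1], which give the two guidelines without a converse.

Another line of work drops the stochastic model and bounds regret [6] or competitive ratios [7]. Randomization is known to help in the related TCP acknowledgment problem [8]. Such results recommend a policy with a good guarantee, but they do not identify the policies that can be discarded without any loss.

With linear cost and known requests, the model is a time reversal of lot sizing [9], where exchange arguments are classical. The insensitivity of the economic order quantity to a misestimated constant rate is also well known [10]. Our perturbations may instead depend on time and history.

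Three ideas come from other fields. The question of completeness is modeled on Wald's complete classes of decision rules [11]. The example in Theorem 5 adapts the locking of an elastic chain to a weak periodic potential, where a square-root law is classical [12]. Splicing two schedules where they cross, as in Lemma 3, is a standard device for such chains [13]. In Theorem 4 there is the additional requirement that every comparison schedule be produced online.

## III. System Model and Problem Formulation

We use the model of [1]. In slot $t=1,2,\dots$, let $x_t=1$ if a request arrives and $x_t=0$ otherwise. The data is fresh at time 0. The *age* $A_t$ is the time since the last update before slot $t$. After seeing $x_t$, the server either updates and pays $p$, or does not and pays $x_tf(A_t)$. Policies are online and may use independent coins. Requests do not depend on the server's actions.

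Throughout, $f$ is strictly increasing, $f(0)=0$, $f(2)\le p$, and the *cap*
$$\Delta^*=\min\{a: f(a)\ge p\}$$
is finite. A policy is *reactive* if it updates only at requests. It is *capped* if it updates at every request with age at least $\Delta^*$. The threshold policy $\pi(\tau)$ updates exactly at the requests with age at least $\tau$.

Let $r_N$ be the slot of the $N$-th request, and let $C^\pi(N)$ be the cost through that slot. Given a request process, we call $\pi$ *optimal* if $\mathbb E[C^\pi(N)]-\mathbb E[C^{\pi'}(N)]$ is bounded above uniformly in $N$ and $\pi'$. Such a policy minimizes the average cost per request.

**Definition 1.** A policy $\pi'$ *dominates* $\pi$ if, for every request sequence and every $H$, its expected cost in slots $1,\dots,H$ is at most that of $\pi$. The expectation is over the policies' coins. A deterministic policy $\pi$ is *indispensable* if every policy that dominates it makes the same decisions, almost surely, on every request sequence.

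No guideline proved by dominance can exclude an indispensable policy.

## IV. A Third Guideline for Algorithm Design

Define
$$S(a,n)=\sum_{r=0}^{n-1}\big(f(a+r)-f(r)\big).$$
This is the staleness cost saved on $n$ consecutive requests by updating at the first of them, when the age is $a$. It is strictly increasing in both arguments. Put
$$\ell=\min\{a:S(a,a+1)>p\},\qquad \ell^+=\min\{a:S(a,a)>p\}.$$
Since $S(1,2)=f(2)\le p$ and $S(\Delta^*,\Delta^*)>p$, we have
$$2\le\ell\le\ell^+\le\min\{\ell+1,\Delta^*\}.$$

We call $\ell$ the *floor*, and call a policy *floored* if it never updates at an age below $\ell$. We say that $f$ has *log-concave increments* if $d(r+1)/d(r)$ is nonincreasing for $r\ge1$, where $d(r)=f(r)-f(r-1)$. Linear, quadratic, and exponential costs have this property.

**Theorem 1.** *If $f$ has log-concave increments, every policy is dominated by a possibly randomized policy that is reactive, capped, and floored.*

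The proof is in Appendix A. An early update should be skipped if few requests follow it, and delayed if many do. The server does not know which case will occur. However, one mixture of the two changes works for every continuation.

*Remark 1 (coins are needed).* Let $f(\Delta)=\Delta$ and $p\ge6$. Let $\pi$ follow the rule of $\pi(\Delta^*)$, except that it also updates at a request in slot 2. Send requests in slots $2,3,\dots$. A deterministic policy that follows the three guidelines first updates in some slot $n$ with $3\le n\le\Delta^*$. Through slot $n$ it pays $n-2$ more than $\pi$, so it does not dominate $\pi$.

*Remark 2 (a condition on $f$ is needed).* Let $f(1),\dots,f(4)$ be $1,3,4,5$, and let $f(5)\ge p\ge8$. Then $\ell\ge3$. For requests in slots 2, 3, and 5, a single update in slot 2 costs $p+5$. Every other reactive schedule costs at least $p+6$.

## V. Completeness of the Guidelines

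The results of this section do not require log-concavity. Let $\Pi^\circ$ be the class of deterministic capped reactive policies that never update at an age below $\ell^+$. At ages from $\ell^+$ to $\Delta^*-1$, their decisions may depend on the history in any way.

**Theorem 2.**

1. *Every policy in $\Pi^\circ$ is indispensable.*
2. *The policy $\pi(\tau)$ is indispensable if and only if $\ell^+\le\tau\le\Delta^*$.*
3. *If $\ell<\ell^+$, some indispensable policy updates at age $\ell$.*

The proof, in Appendix B, considers the first decision at which another policy differs. An extra update is penalized by ending the request sequence. A missing update is penalized by a burst of $\ell^+$ requests.

Suppose that $f$ has log-concave increments. If $\ell=\ell^+$, Theorems 1 and 2 show that a deterministic policy is indispensable *exactly* when it follows the three guidelines. If $\ell<\ell^+$, then $\ell$ is the borderline age. By parts 2 and 3, some policies that follow the guidelines and update at this age are indispensable, and others are not.

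Dominance concerns finite sequences, so one might hope to discard more policies under the average-cost objective. The next result rules this out for $\Pi^\circ$.

**Theorem 3.** *There are $\eta,\kappa,B_0>0$, depending only on $f$ and $p$, with the following property. For every $\pi\in\Pi^\circ$, there is a request process with conditional arrival probabilities in $\{\eta,1-\eta\}$ under which $\pi$ is optimal. Moreover, every capped reactive policy $\pi'$ satisfies*
$$\mathbb E[C^{\pi'}(N)]-\mathbb E[C^\pi(N)]\ge\kappa\,\mathbb E[D_N]-B_0,$$
*where $D_N$ counts the requests among the first $N$ at which the two policies decide differently.*

The process, constructed in Appendix C, usually sends a burst after each update that $\pi$ would make and is otherwise nearly silent. Every finite request sequence has positive probability.

**Example 1 (linear cost).** For $f(\Delta)=\Delta$, we have $S(a,n)=an$. The indispensable thresholds are exactly those with $\sqrt p<\tau\le\lceil p\rceil$, and each is optimal for some process. This includes the naive baseline of [1]. In contrast, the cost formula in [1, Example 1] shows that an optimal Bernoulli threshold satisfies $\tau(\tau+1)\ge2p$, whatever the rate.

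**Example 2 (quadratic cost).** For $f(\Delta)=\Delta^2$, we have $S(a,n)=an(a+n-1)$. At $p=100$, this gives $\ell=\ell^+=4$ and $\Delta^*=10$. The indispensable policies are exactly the deterministic reactive policies that never update at ages up to 3 and always update at requests with age at least 10.

## VI. Guidelines for Nearly Bernoulli Requests

In this section $f(\Delta)=\Delta$. Write $\lambda_t=\mathbb P(x_t=1\mid x_1,\dots,x_{t-1})$. For $\lambda>0$ with $\lambda(1+\varepsilon)\le1$, call the process *$\varepsilon$-Bernoulli($\lambda$)* if $|\lambda_t-\lambda|\le\varepsilon\lambda$ always. No stationarity or mixing is assumed.

Put $\tau_0=\sqrt{2p/\lambda}$. By [1, Example 1], the optimal Bernoulli($\lambda$) threshold is $\tau^*=\tau_0+O(1/\lambda)$. When $\lambda p\ge\varepsilon^{-3}$, this error is $O(\varepsilon^{3/2}\tau_0)$.

**Theorem 4.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds when $0<\varepsilon\le\varepsilon_0$ and $\lambda p\ge\varepsilon^{-3}$. Every $\varepsilon$-Bernoulli($\lambda$) process has an optimal capped reactive policy that*

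- *never updates at an age below $(1-C\sqrt\varepsilon)\tau_0$, and*
- *updates at every request with age above $(1+C\sqrt\varepsilon)\tau_0$.*

Appendix D gives the proof. We first bound how much the optimal update intervals deviate from $\tau_0$ over about $\varepsilon^{-1/2}$ updates. We then compare the optimal policy with delayed copies of itself, which determines the value of fresher data after every history. Two exchanges turn this estimate into the floor and the cap.

**Theorem 5.** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds when $0<\varepsilon\le\varepsilon_0$ and $\lambda p\ge\varepsilon^{-3}$. Consider either of these rules:*

- *never update at an age below $(1-\sqrt\varepsilon/20)\tau_0$;*
- *update at every request with age at least $(1+\sqrt\varepsilon/20)\tau_0$.*

*There is an $\varepsilon$-Bernoulli($\lambda$) process with independent requests under which every capped reactive policy obeying the rule has average cost (lower limit) at least $1+c\varepsilon$ times that of a fixed periodic policy.*

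The proof is in Appendix E. The arrival probability oscillates with a period slightly different from $\tau_0$. Following the oscillation gains a fraction of order $\varepsilon$, while changing the update interval by a fraction $s$ loses only order $s^2$.

The policy $\pi(\tau^*)$ obeys both rules, so a periodic policy beats it in these examples. By comparison, changing a *constant* rate by a fraction $\varepsilon$ moves the optimal threshold by only $O(\varepsilon\tau_0)$.

## VII. Conclusion

For costs with log-concave increments, a floor completes the guidelines of [1] for deterministic policies, apart from at most one age. For linear cost and nearly Bernoulli requests with $\lambda p\ge\varepsilon^{-3}$, the relative gap between floor and cap has order $\sqrt\varepsilon$. We have not determined the floor for arbitrary $f$, the best constant in Theorem 4, or the order of the gap when $\lambda p<\varepsilon^{-3}$.

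## Appendix

### A. Proof of Theorem 1

We modify the policy in stages $t=1,2,\dots$. At stage $t$, condition on all coins already in use. The new policy simulates the old one and keeps its update times, except as follows.

- If it updates in slot $t$ without a request, move that update to slot $t+1$. Coinciding updates are merged.
- If it does not update at a request in slot $t$ with age at least $\Delta^*$, add an update there.
- If it updates at a request in slot $t$ with age $a<\ell$, make the random change described below.

The first two changes are those underlying [1, Lemmas 1 and 2]. For any $f$, they increase the cost on no sequence and no horizon.

For the third, put
$$\gamma_r=\frac{f(a+r)-f(r)}{d(r)}=\sum_{i=1}^a\frac{d(r+i)}{d(r)},\qquad\gamma=\gamma_a .$$
By log-concavity, $\gamma_r$ is nonincreasing. With probability $1/(1+\gamma)$, delete the update. Otherwise move it to slot $t+1$.

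Fix a request sequence and a horizon $H\ge t$. Let $R$ be the set of $r\ge1$ such that slot $t+r\le H$ has a request and precedes the old policy's next update. Deletion changes the cost by
$$f(a)-p+\sum_{r\in R}\gamma_rd(r).$$
Moving changes it by at most $f(a)-\sum_{r\in R}d(r)$. Hence $1+\gamma$ times the expected change is at most
$$(1+\gamma)f(a)-p+\sum_{r\in R}(\gamma_r-\gamma)d(r).$$

The summands are nonnegative for $r\le a$ and nonpositive for $r>a$, so this expression is largest when $R=\{1,\dots,a\}$. Since $\sum_{r=1}^ad(r)=f(a)$, its value there is $S(a,a+1)-p\le0$.

Stage $t$ enforces all three guidelines in slot $t$ and changes no earlier decision. The stages therefore define a limiting online policy. It agrees with stage $H$ through slot $H$, so it dominates the original. ∎

### B. Proof of Theorem 2

Write $b=\ell^+$.

**Lemma 1.** *Consider $n$ requests in consecutive slots, the first at age $a$, and the cost in these slots.*

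1. *If $a+n\le b$, the unique cheapest schedule has no update.*
2. *If $n=b$ and $a\ge\ell$, a single update in the first slot is cheapest. It is the unique cheapest schedule if $a\ge b$. If $a=b-1$, the only other cheapest schedule is a single update in the second slot.*

*Proof.* If $i,j\ge1$ and $i+j\le b$, then $S(i,j)<p$. For $b=2$ this says $f(1)<p$. For $b\ge3$ it follows from $S(i,j)<S(b-1,b-1)\le p$.

Suppose the last update occurs at age $i$, with $j$ requests remaining including its own. Deleting it changes the cost by $S(i,j)-p$. This proves part 1, and excludes two or more updates in part 2.

In part 2, compare with a single update in the first slot. Making no update costs $S(a,b)-p>0$ more. Updating $j\ge1$ slots later costs
$$\sum_{r=0}^{j-1}\big(f(a+r)-f(b-j+r)\big)$$
more. This is positive unless $a=b-1$ and $j=1$, when it is zero. ∎

*Part 1.* Let $\pi'$ dominate $\pi\in\Pi^\circ$. Suppose they differ with positive probability, and take a shortest history on which they do, ending in slot $t$. Their earlier costs and current ages agree.

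If $\pi$ does not update in slot $t$, it pays less than $p$ there, so $\pi'$ is worse at horizon $t$. If $\pi$ updates, extend the history by $b-1$ requests. Policy $\pi$ updates at none of these. By Lemma 1, $\pi'$ pays at least as much for every outcome of its coins, and more with positive probability. Both cases contradict dominance.

*Part 2.* Sufficiency follows from part 1. If $\tau>\Delta^*$, the cap modification gives a different dominating policy. If $\tau<b$, delete the update in slot $\tau$ whenever it occurs, and keep all other update times. The cost changes by at most $S(\tau,\tau)-p\le0$.

*Part 3.* Let $\pi$ follow the rule of $\pi(b)$, except that it also updates at a request in slot $\ell=b-1$. The argument for part 1 applies unless the first difference is at this extra update.

In that case, append $b-1$ requests. Dominance and Lemma 1 force $\pi'$ to update exactly once in the burst, in slot $\ell$ or $\ell+1$, the latter with positive probability. Over these two slots, the latter choice costs $f(\ell)+p>p+f(1)$. So $\pi'$ is worse at horizon $\ell+1$. ∎

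### C. Proof of Theorem 3

Again let $b=\ell^+$. The age $A_t^\pi$ is a function of past requests. Define the process by
$$\lambda_t=\begin{cases}1-\eta,&A_t^\pi<b,\\ \eta,&A_t^\pi\ge b.\end{cases}$$
Call a slot *typical* if its outcome is the one of probability $1-\eta$. By the first two modifications in Appendix A, it suffices to compare $\pi$ with a capped reactive $\pi'$.

Say that the policies are *synchronized* in a slot if their ages, truncated at $\Delta^*$, agree. Synchronized policies that act alike pay the same cost and remain synchronized. An *excursion* starts when they are synchronized but act differently. It ends just before the next slot in which they are synchronized.

Put $B=b+\Delta^*$. Any $B$ consecutive typical slots end with at least $\Delta^*$ empty slots, after which the policies are synchronized. If $B\eta\le1/2$, the conditional expected remaining length of an excursion is therefore always at most $2B$.

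Suppose the $B$ slots after the start of an excursion are typical. The policies cannot become synchronized during the resulting burst, because their last updates differ and $A^\pi_t<b\le\Delta^*$. So the excursion contains the whole burst and no later request. There are three cases.

- If $\pi$ updates at the start, both ages are at least $b$, and part 2 of Lemma 1 applies.
- If $\pi$ does not update and its age is $a<b$, part 1 applies with $n=b-a$.
- If $\pi$ does not update and $b\le a<\Delta^*$, no request follows, and $\pi'$ loses $p-f(a)$.

In each case $\pi'$ loses at least some $\delta\in(0,p]$ depending only on $f$ and $p$. Indeed, there are finitely many schedules, and the margins in the first case are nondecreasing in the initial age.

The probability of an atypical slot among these $B$ is at most $B\eta$. Given that event, the excursion has expected length at most $1+3B\le4B$, and $\pi'$ gains at most $p$ per slot. With $\eta=\delta/(10pB^2)$, the conditional expected loss per excursion is at least
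$$\delta(1-B\eta)-4pB^2\eta\ge\delta/2 .$$

Sum over the excursions that start by slot $r_N$. The part after $r_N$ contributes at most $2Bp$ in expected absolute value. All disagreements occur during excursions, and each excursion has conditional expected length at most $3B$. The theorem follows with $\kappa=\delta/(6B)$ and $B_0=2Bp$. ∎

### D. Proof of Theorem 4

All implicit constants here are absolute, and $\varepsilon$ is sufficiently small. Put
$$m=\lambda(1-\varepsilon),\quad M=\lambda(1+\varepsilon),\quad T=\lceil\tau_0\rceil,\quad y=\lceil\sqrt\varepsilon\,\tau_0\rceil,\quad K=\lceil\varepsilon^{-1/2}\rceil .$$
Since $\lambda\tau_0^2=2p$ and $\lambda\tau_0\ge\varepsilon^{-3/2}$,
$$\lambda y\ge1/\varepsilon,\qquad \lambda y^2=O(\varepsilon p),\qquad Ky=O(\tau_0),\qquad K\tau_0=O(\varepsilon p).\tag{1}$$

**Step 1: an optimal policy.** A state $(h,a)$ consists of a request history $h$ of positive probability, ending in some slot $t$, and a last update at time $t-a$, where $a\ge0$. Let $V_H(h,a)$ be the least expected cost in slots $t+1,\dots,H$. By the first two modifications in Appendix A, the minimizing decisions can be chosen reactive and capped.

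We have $0\le V_H(h,a)-V_H(h,0)\le p$. The fresher state can copy the decisions of the older one, and the older state can update once and then copy the fresher one.

By diagonalization, along a subsequence of horizons the decisions in every state eventually become constant and these differences converge. Call the limits $\pi^*$ and $W(h,a)\in[0,p]$.

Run $\pi^*$ from $(h,a)$ and any policy from $(h,a')$ until a stopping time $\sigma$ with finite second moment. Let their costs be $c$ and $c'$, and their final states $(h_\sigma,a_\sigma)$ and $(h_\sigma,a'_\sigma)$. Then
$$W(h,a')-W(h,a)\le\mathbb E\big[c'-c+W(h_\sigma,a'_\sigma)-W(h_\sigma,a_\sigma)\big].\tag{2}$$

For bounded $\sigma$, subtract the dynamic programming equality for $\pi^*$ from the inequality for the other policy, and let $H\to\infty$ along the subsequence. Dominated convergence gives the general case, since the cost of $n$ slots grows at most quadratically in $n$. All stopping times below have finite second moments, because $\pi^*$ is capped and $\lambda_t\ge m$. Taking $\sigma=r_N$ in (2) shows that $\pi^*$ is optimal.

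Let $R(h,a)$ be the expected time until the next update of $\pi^*$.

**Lemma 2.** *For $a\ge1$, $R(h,a)\le(W(h,a)/a+1)/m$. In every state, $R(h,a)\le2\tau_0$.*

*Proof.* Start a policy from $(h,0)$ and let it first update when $\pi^*$ does. It saves $a$ on each earlier request. The expected number of these requests is at least $mR(h,a)-1$, so (2) gives the first claim.

After $T$ slots without an update, the age is at least $T$. Hence $R(h,a)\le T+(p/T+1)/m\le2\tau_0$. ∎

**Step 2: a cost identity.** Suppose a policy starts from $(h,a)$ at time $t$ and updates at $v_1<\dots<v_n=\sigma$. Put $v_0=t-a$ and $L_j=v_j-v_{j-1}$. Its cost is
$$np+\sum_{s=t+1}^\sigma x_sA_s-\sum_jx_{v_j}L_j.\tag{3}$$

The age $A_s$ is known before slot $s$, so we may replace $x_sA_s$ by $\lambda_sA_s$ in expectation. The last sum in (3) lies between $0$ and $\sigma-t+a$. With $q(L)=\lambda(L-\tau_0)^2/2$, we also have
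$$\sum_{s=t+1}^\sigma A_s=\frac12\Big(\sum_jL_j^2-a^2+\sigma-t\Big),\qquad p+\frac{\lambda L^2}2=q(L)+\lambda\tau_0L .$$

From now on, $u_j$, $L_j$, and $A_s$ are the update times, intervals, and ages of $\pi^*$, with $u_0=t-a$. Primes refer to the comparison policy. If $a,a'\in\{0,y\}$ and both policies update at $\sigma$, then (1)–(3) give
$$\begin{aligned}W(h,a')-W(h,a)\le{}&\lambda\tau_0(a'-a)+\mathbb E\Big[\sum_jq(L_j')-\sum_jq(L_j)\Big]\\&+\varepsilon\lambda\,\mathbb E\sum_{s=t+1}^\sigma|A_s'-A_s|+\mathbb E[\sigma-t]+O(\varepsilon p).\end{aligned}\tag{4}$$

**Step 3: deviations over $K+1$ intervals.**

**Lemma 3.** *From any state $(h,a)$ with $a\in\{0,y\}$, we have $\mathbb E\sum_{j=1}^{K+1}q(L_j)=O(K\varepsilon p)$.*

*Proof.* The comparison policy starts in the same state and simulates $\pi^*$. It updates at $u_0+T,u_0+2T,\dots$, up to the first such time that is at least $u_{K+1}$.

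It then proceeds in rounds of at most $J=\lceil T/y\rceil=O(K)$ intervals. A fair coin makes each round slow or fast. Let $v$ denote the comparison policy's latest update.

- *Slow round.* If $\pi^*$ makes a second update in $(v,v+T+y]$, update with it and stop. Otherwise update at $v+T+y$.
- *Fast round.* If $\pi^*$ makes no update in $(v,v+T-y]$, wait for its next update, update with it, and stop. Otherwise update at $v+T-y$.

On every request sequence, at least one outcome of the coin leads to stopping in the current round. Otherwise $\pi^*$ would update at least $J$ times in the first $J(T-y)$ slots of the round, but at most $J-1$ times in the first $(J-1)(T+y)$ slots. This is impossible, since $J(T-y)\le(J-1)(T+y)$.

The number of rounds is thus dominated by a geometric variable of mean 2. Let $\sigma=u_n$ be the stopping time, and note that $n\ge K+2$. By Lemma 2, $\mathbb E[\sigma-t]=O(K\tau_0)$.

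The comparison policy has $O(K)$ intervals in expectation, and all but the last have $q(L')=O(\varepsilon p)$. The length of the last lies between $L_n$ and $T\pm y$. By convexity, it has $q(L')\le q(L_n)+O(\varepsilon p)$. Therefore
$$\mathbb E\Big[\sum_jq(L'_j)-\sum_jq(L_j)\Big]\le O(K\varepsilon p)-\mathbb E\sum_{j=1}^{K+1}q(L_j).$$

Next, $A'_s\le\max\{T+y,A_s\}$. Counting pairs of slots gives
$$\sum_{s=t+1}^\sigma A_s=a(u_1-t)+\sum_{r=t}^{\sigma-1}(\text{time from }r\text{ to the next update of }\pi^*).$$
The event $\{r<\sigma\}$ is known at time $r$. By Lemma 2, this sum has expectation at most $2\tau_0(a+\mathbb E[\sigma-t])=O(K\tau_0^2)$.

The second line of (4) is therefore $O(K\varepsilon p)$. The left side of (4) is zero, and the lemma follows. ∎

**Step 4: the value of fresher data.**

**Lemma 4.** *For every history $h$, $W(h,y)=\lambda\tau_0y+O(\varepsilon p)$.*

*Proof.* Run $\pi^*$ from $(h,a)$ with $a\in\{0,y\}$, and let $a'=y-a$. By Lemma 3, there is a deterministic $k\in\{1,\dots,K\}$ such that
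$$\mathbb E[q(L_k)+q(L_{k+1})]=O(\varepsilon p).$$

Put $v_0=t-a'$ and $v_{k+1}=\sigma=u_{k+1}$. For $1\le j\le k$, put
$$v_j=\begin{cases}u_j+y,&a=y,\\u_{j-1}+T-y,&a=0.\end{cases}$$
The comparison policy updates at the times $\min\{v_j,\sigma\}$, $j\ge1$. It is online, because $v_1,\dots,v_k$ follow updates of $\pi^*$ by a fixed positive delay.

The differences $v_j-v_{j-1}$ are
$$\begin{cases}L_1,\dots,L_k,\ L_{k+1}-y,&a=y,\\T,\ L_1,\dots,L_{k-1},\ L_k+L_{k+1}-T+y,&a=0.\end{cases}$$
Truncating the times at $\sigma$ preserves the sum of these differences and increases none of their absolute values. Since $q(L)=p+\lambda L^2/2-\lambda\tau_0L$, neither truncation nor removal of empty intervals increases $\sum q$. By the choice of $k$, the first expectation in (4) is at most $O(\varepsilon p)$.

To compare the ages, let $e_j=|u_j-\min\{v_j,\sigma\}|$. Then $e_0=y$, $e_{k+1}=0$, and $e_j\le y+|L_j-T|$ otherwise. Lemma 3 gives
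$$\mathbb E\sum_je_j^2=O(Ky^2),\qquad\mathbb E\sum_{j\le k+1}L_j^2=O(K\tau_0^2).$$

The age $A_s$ counts the $r$ for which $(r,s)$ lies in one of the triangles $\{u_{j-1}\le r<s\le u_j\}$. Moving the ends of the $j$-th triangle by $e_{j-1}$ and $e_j$ changes at most
$$(e_{j-1}+e_j)(2L_j+e_{j-1}+e_j)$$
pairs. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_s|A'_s-A_s|=O(Ky\tau_0)=O(\tau_0^2).$$

Finally, $\mathbb E[\sigma-t]\le2(K+1)\tau_0=O(\varepsilon p)$. Thus (4) becomes
$$W(h,a')-W(h,a)\le\lambda\tau_0(a'-a)+O(\varepsilon p).$$
The two choices of $a$ give the two bounds. ∎

**Step 5: the floor.** Suppose $\pi^*$ updates at a request in slot $t$ with age $a$. Let the comparison policy omit this update. It updates instead at $\sigma$, the earlier of $t+y$ and the next update of $\pi^*$.

Before $\sigma$, its extra staleness cost has expectation at most $a(1+My)$. If $\pi^*$ updates at $\sigma$, the comparison policy has saved $p$. Otherwise it has made equally many updates and ends in a state that is better by $W(h_\sigma,y)$.

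Apply (2) from the preceding slot, deviating only if the request in slot $t$ occurs. Since $W\le p$, we obtain
$$a(1+My)\ge\inf_hW(h,y)\ge\lambda\tau_0y-O(\varepsilon p).$$
Dividing by $\lambda y$ and using (1) gives $a\ge(1-O(\sqrt\varepsilon))\tau_0$.

**Step 6: the cap.** By Lemmas 2 and 4, every history satisfies
$$R(h,0)\le\bar R:=y+\frac{\sup_{h'}W(h',y)/y+1}m=(1+O(\sqrt\varepsilon))\tau_0 .$$

Suppose $\pi^*$ does not update at a request in slot $t$ with age $a$. Let $u_1,u_2$ be its next two updates, and let the comparison policy update at $t$ and $u_2$ instead. If $n_1$ and $n_2$ count the requests in $[t,u_1)$ and $[u_1,u_2)$, then (2) gives
$$a\,\mathbb E[n_1]\le\mathbb E[(u_1-t)n_2].$$

Slots $t,u_1,u_2$ all contain requests, so $n_1$ and $n_2$ also count the requests in $(t,u_1]$ and $(u_1,u_2]$. Hence $\mathbb E[n_1]\ge m\,\mathbb E[u_1-t]$, and the conditional mean of $n_2$ at time $u_1$ is at most $M\bar R$. It follows that
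$$a\le(M/m)\bar R=(1+O(\sqrt\varepsilon))\tau_0 .\qquad∎$$

### E. Proof of Theorem 5

Let $P$ be an integer nearest to $(1-\sqrt\varepsilon/10)\tau_0$ for the first rule, and to $(1+\sqrt\varepsilon/10)\tau_0$ for the second. Take independent requests with
$$\lambda_t=\lambda+G(t)-G(t-1),\qquad G(t)=\varepsilon\lambda\operatorname{dist}(t,P\mathbb Z).$$
This process is $\varepsilon$-Bernoulli($\lambda$). Let $\bar G$ be the mean of $G$ over a period, and put
$$\beta=p-\lambda P^2/2,\qquad g=\lambda P+\beta/P+\lambda/2-\bar G .$$
For small $\varepsilon$, we have $|\beta|\le\sqrt\varepsilon\lambda P^2/8$ and $g/\lambda\le2\tau_0$. In this proof, $O(1)$ means bounded in $N$.

**Step 1: the cost.** For a capped reactive policy, let $0=v_0<v_1<\dots$ be the update times, and let $\sigma=v_n$ be the first that is at least $r_N$. Optional stopping gives $N=\lambda\mathbb E[r_N]+\mathbb E[G(r_N)]$. Hence $\mathbb E[\sigma]=N/\lambda+O(1)$. The expected cost in $(r_N,\sigma]$ is also $O(1)$.

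Put $L_j=v_j-v_{j-1}$ and $d_j=L_j-P$. Summation by parts gives
$$\sum_{t=v_{j-1}+1}^{v_j}(\lambda_t-\lambda)A_t=L_jG(v_j)-\sum_{t=v_{j-1}}^{v_j-1}G(t).$$
Substituting into (3),
$$\mathbb E[C^\pi(N)]=\frac{(g-1)N}\lambda+\mathbb E\sum_{j\le n}\Big(\frac{\lambda d_j^2}2-\frac{\beta d_j}P+L_jG(v_j)\Big)+O(1).\tag{5}$$

The policy that updates at the multiples of $P$ has $d_j=G(v_j)=0$. The same calculation, with the last sum in (3) dropped, shows that its average cost is at most $g/\lambda$.

**Step 2: absorbing the linear term.** Let
$$\chi(z)=2\int_0^z\mathbf 1\{\operatorname{dist}(s,P\mathbb Z)\ge P/4\}\,ds,\qquad z_j=v_j-jP,$$
and write $\chi_j=\chi(z_j)-\chi(z_{j-1})$. Since $\chi(z)-z$ is bounded, $\sum_jd_j=\sum_j\chi_j+O(1)$. We claim that
$$\frac{|\beta\chi_j|}P\le\frac{\lambda d_j^2}4+L_jG(v_j).\tag{6}$$

The left side is at most $\sqrt\varepsilon\lambda P|d_j|/4$. If $|d_j|\ge P/8$, this is at most $\lambda d_j^2/4$ for $\varepsilon\le1/64$.

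If $|d_j|<P/8$ and $\chi_j\ne0$, then $\operatorname{dist}(v_j,P\mathbb Z)\ge P/8$ and $L_j\ge7P/8$. Thus $L_jG(v_j)\ge7\varepsilon\lambda P^2/64$, and (6) follows from
$$\sqrt\varepsilon P|d_j|/4\le d_j^2/4+\varepsilon P^2/16 .$$

By (6), the expectation in (5) is at least $\frac\lambda4\mathbb E\sum_{j\le n}d_j^2-O(1)$.

**Step 3: the effect of the rule.** Put $w=\sqrt\varepsilon\tau_0/40$, and let $\mu_j$ be the conditional mean of $d_j$ at time $v_{j-1}$. Recall that $1\le1/\lambda\le\varepsilon^{3/2}\tau_0$.

Under the first rule, $\mu_j\ge2w-\frac12\ge w$. Under the second, $\mu_j\le-2w+\frac12+\frac1{\lambda(1-\varepsilon)}\le-w$. In either case, the conditional mean of $d_j^2$ is at least
$$\mu_j^2\ge\frac{w^2}{2P}(P+\mu_j),$$
where $P+\mu_j$ is the conditional mean of $L_j$. The event $\{j\le n\}$ is known at time $v_{j-1}$. Summing gives $\mathbb E\sum_{j\le n}d_j^2\ge\frac{w^2}{2P}\mathbb E[\sigma]$, and therefore
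$$\liminf_{N\to\infty}\frac{\mathbb E[C^\pi(N)]}N\ge\frac g\lambda+\frac{w^2}{8P}-\frac1\lambda .$$

For small $\varepsilon$, the last two terms total at least $2c\varepsilon\tau_0$, with $c>0$ absolute. The periodic policy has average cost at most $g/\lambda\le2\tau_0$, which proves the theorem. ∎
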